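# The exact worst-case efficiency of pseudo-likelihood reductions for mixed predictors under weak dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient reductions of mixed continuous and binary predictors can be obtained from a normal and an Ising inverse regression. In the method of Bura et al. (2021), the Ising part is fitted by pseudo-likelihood, while inference uses the variance of the maximum likelihood estimator. We determine how large the discrepancy can be. Suppose the model holds and, at every value of the response, the matrix of absolute interactions in ±1 coding has spectral norm at most $\rho<1$. The worst-case asymptotic efficiency of pseudo-likelihood is then exactly
$$\frac{8(1-\rho^2)}{(3+\rho)^2}.$$
The worst case is over the number of predictors, the main effects, the response distribution and its basis functions. The value $8/9$ is attained by two conditionally independent predictors and a uniform response. We also obtain the exact constant for interactions of every order, and show that conditional likelihoods of all blocks of a fixed size cannot improve it. The bound is sharp for the estimated reduction and gives a valid correction to the tests for dimension. Without correction, for every $\rho>0$, the asymptotic size of the Wald test can be arbitrarily close to one.

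## 1 Introduction

Regressions often involve both measurements and indicators. Inverse regression reduces such predictors by modeling their distribution given the response (Cook, 2007). For continuous predictors $X\in\mathbb R^p$ and binary predictors $H\in\{0,1\}^q$, Bura, Forzani, García Arancibia, Llop and Tomassi (2021) take $X\mid(H,Y)$ to be normal and $H\mid Y$ to follow the Ising model with covariates of Cheng et al. (2014). They identify the minimal sufficient reduction. From the Fisher information, they derive the limit law of its estimator and two tests for its dimension.

The Ising likelihood contains a sum over $2^q$ configurations. The procedure in their Section 4.1 avoids it by maximizing a sum of $q$ logistic log-likelihoods, which is the pseudo-likelihood of Besag (1975). The estimator computed is therefore not the one whose variance is reported. The ratio of the two variances measures both the room for improvement and the error in the inference.

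The efficiency of pseudo-likelihood has been calculated for particular Gaussian and Ising fields (Besag, 1977; Guyon and Künsch, 1992). Mardia et al. (2009) give conditions for full efficiency, and Liang and Jordan (2008) compare the asymptotic variances of composite likelihoods. The closest general results we know are those of Koehler, Heckett and Risteski (2023). They bound the asymptotic variance of score matching through the Poincaré constant, and the error of pseudo-likelihood through approximate tensorization of entropy. These bounds do not identify a worst-case efficiency. More recently, Chen, Chakraborty and Bhadra (2026) report simulations for ordinal Markov random fields in which pseudo-likelihood matches maximum likelihood without covariates, but falls behind with them.

Our aim is the exact worst case under a Dobrushin-type condition on the interactions, with no restriction on the main effects. To our knowledge, this constant was not known even for conditionally independent predictors.

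Several ingredients are classical. The pseudo-likelihood score is obtained by applying the generator of the Gibbs sampler to the sufficient statistic (Baddeley, 2000). The spectral gap of that generator under Dobrushin's condition is known (Wu, 2006). Two-sided spectral bounds give efficiency bounds through Kantorovich's inequality (Bloomfield and Watson, 1975; Marshall and Olkin, 1990).

These facts do not suffice here. The spectrum of the generator can extend to $q$, and the generator does not preserve quadratic polynomials. The new step, Lemma 9, shows that polynomials of degree $k$ nevertheless obey the Kantorovich bound of the interval $[1-\rho,\,k(1+\rho)]$. Its proof uses angles between projections, as in Kassabov (2011), and a commutation identity in the spirit of Helffer and Sjöstrand (1994) and Boudou et al. (2006).

Section 2 describes the model and the estimators. Section 3 gives the bound and the matching examples. Section 4 applies them to the estimated reduction and the tests for dimension, and Section 5 concludes. Proofs are in the appendices.

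## 2 The Model

We begin with notation. Write $\sigma=2H-1\in\{-1,1\}^q$. For a function $g$ on the cube, $\partial_i g$ is half the difference between its values at $\sigma_i=1$ and $\sigma_i=-1$.

Given a strictly positive measure $\nu$ on the cube, let $E_i$ denote conditional expectation given all coordinates other than $i$. Put
$$D_i=I-E_i,\qquad L=\sum_{i=1}^q D_i,\qquad \varepsilon_i=\sigma_i-E_i\sigma_i .$$
Each $D_i$ is an orthogonal projection in $L^2(\nu)$, and $D_ig=\varepsilon_i\,\partial_ig$. The operator $L$ is self-adjoint and positive semidefinite, and its kernel consists of the constants. The symbol $\preceq$ denotes the Loewner order.

### 2.1 The distribution of $(X,H)\mid Y$

Let $f_Y\in\mathbb R^r$ be a known function of the response, with finite and nonsingular covariance. Fix $k\ge2$, and let $T(H)$ list the products of between one and $k$ distinct coordinates of $H$. We assume throughout that
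$$X\mid(H,Y)\sim N(\mu_0+Af_Y+\beta H,\ \Delta),\qquad \Delta\succ0, \tag{1}$$
$$\nu_y(h):=P(H=h\mid Y=y)\ \propto\ \exp\{T(h)^T(\tau_0+\tau f_y)\}. \tag{2}$$
Centering $f_Y$ or $H$ in (1), or $f_Y$ in (2), changes only the intercepts.

The model of Bura et al. (2021) is the case $k=2$. Split $\tau$ into its main-effect rows $\tau_{\rm main}$ and its interaction rows $\tau_{\rm int}$. Their minimal sufficient reduction projects $(X,T(H))$ onto the column space of
$$\mathbf b=\begin{pmatrix}\Delta^{-1}A\\ \tau_{\rm main}-\beta^T\Delta^{-1}A\\ \tau_{\rm int}\end{pmatrix},\qquad d=\operatorname{rank}(\mathbf b).$$

### 2.2 The strength of dependence

For $i\neq j$, let $c_{ij}(\nu)=\max_\sigma|\partial_i\partial_j\log\nu|$, and set $c_{ii}=0$. Thus $4c_{ij}$ is the largest absolute log odds ratio of $(H_i,H_j)$ given the other coordinates. Let $\rho(\nu)$ be the spectral norm of the matrix $(c_{ij})$. Our condition is
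$$\rho(\nu_y)\le\rho<1\quad\text{for almost every }y. \tag{3}$$

For $k=2$, let $\gamma_{ij}^y$ be the coefficient of $H_iH_j$ in (2). Then $c_{ij}=|\gamma^y_{ij}|/4$, and (3) follows from the row-sum condition
$$\max_i\sum_{j\ne i}|\gamma^y_{ij}|\le4\rho\quad\text{for almost every }y. \tag{4}$$

### 2.3 Two estimators

From $n$ independent observations, both procedures fit (1) by maximum likelihood. They differ in how they estimate $\theta=\operatorname{vec}(\tau_0,\tau)$. One maximizes the likelihood of (2). The other maximizes the sample sum of $\sum_i\log P_\theta(H_i\mid H_{-i},Y)$.

Let $\Psi=(1,f_Y^T)^T\otimes\{T-E(T\mid Y)\}$ be the likelihood score. The pseudo-likelihood score is $L\Psi$, where $L$ is formed under $\nu_Y$. Define
$$F=E\,\Psi\Psi^T,\qquad G=E\,\Psi(L\Psi)^T,\qquad W=E\,(L\Psi)(L\Psi)^T.$$
All three matrices are symmetric and positive definite.

Both criteria are smooth and concave, with square-integrable scores and expected Hessians $-F$ and $-G$. By the standard theory of convex M-estimation (Niemiro, 1992), the estimators are asymptotically linear and normal, with covariances
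$$V_{\rm ML}=F^{-1},\qquad V_{\rm PL}=G^{-1}WG^{-1}.$$
All limits in $n$ are taken with the model fixed.

The efficiency for a linear functional $x^T\theta$ is $x^TV_{\rm ML}x/x^TV_{\rm PL}x$. We write $\operatorname{eff}$ for its minimum over $x\ne0$. Let $\mathcal S$ be the span of the coordinates of $\Psi$, and let $P_{\mathcal S}$ be the $L^2$ projection onto it. Substituting $x=Gu$ and $g=u^T\Psi$ gives
$$\operatorname{eff}=\min_{0\ne g\in\mathcal S}\frac{\|P_{\mathcal S}Lg\|^2}{\|Lg\|^2}. \tag{5}$$

## 3 Efficiency Bounds

Put $\lambda_-=1-\rho$ and $\lambda_+=k(1+\rho)$, and define
$$e_k(\rho)=\frac{4\lambda_-\lambda_+}{(\lambda_-+\lambda_+)^2}=\frac{4k(1-\rho^2)}{\{k+1+(k-1)\rho\}^2}.$$

**Theorem 1.** *Under (2) and (3),*
$$V_{\rm ML}\preceq V_{\rm PL}\preceq V_{\rm ML}/e_k(\rho).$$

The constant does not depend on $q$, on the main effects, on $f_Y$ or on the law of $Y$. The proof is in Appendix A.

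One might hope to do better with larger conditional likelihoods. The *block pseudo-likelihood of size $m$* sums $\log P_\theta(H_B\mid H_{-B},Y)$ over all sets $B$ of size $m$. The next theorem shows that the constant is exact, and that no fixed $m$ improves it.

**Theorem 2.** *Fix $k\ge2$ and $0\le\rho<1$.*

*(a) The infimum of $\operatorname{eff}$ over all models satisfying (2) and (3) is $e_k(\rho)$. It is approached with $f_Y=Y$, with $Y$ having a density on $[-1,1]$, and with only pairwise true interactions.*

*(b) For every fixed $m$, the corresponding infimum for the block pseudo-likelihood of size $m$ is at most $e_k(\rho)$.*

*(c) Let $k=2$, let $Y$ be uniform on $[-1,1]$, and let $f_Y=Y$. For every $q\ge2$ there is $h>0$ such that the conditionally independent model $\nu_y\propto\exp(hy\sum_i\sigma_i)$ has $\operatorname{eff}=8/9$.*

The classes are nested and $e_k(\rho)\to0$ as $\rho\to1$. Hence no positive uniform bound exists once $\rho=1$ is allowed.

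The loss at $\rho=0$ arises because parameters are shared across response values. Call $f_Y$ *saturated* if $Y$ takes finitely many values and $(1,f_Y)$ spans all functions of $Y$, as class indicators do.

**Proposition 3.** *Let $k=2$ and $0<\rho<1$. There are absolute constants $c,C>0$ such that the infimum of $\operatorname{eff}$ over models with saturated $f_Y$ satisfying (4) lies between $1-C\rho^4$ and $1-c\rho^4$.*

As the interactions vanish, the worst-case loss is thus of order $\rho^4$ for a saturated basis, while it tends to $1/9$ for a general basis. Appendix B proves Theorem 2 and Proposition 3.

## 4 Reduction Estimators and Tests for Dimension

In this section $k=2$ and $e(\rho)=e_2(\rho)=8(1-\rho^2)/(3+\rho)^2$. Proofs are in Appendix C.

### 4.1 Asymptotic variance of the estimated reduction

Let $\widehat{\mathbf b}$ be the plug-in estimator of $\mathbf b$. Let $\widehat P$ project onto its $d$ leading left singular vectors.

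**Corollary 4.** *Assume (1)–(3). For any function of the parameters that is differentiable at the true value, let $V$ and $V^*$ be the asymptotic covariances of its likelihood and pseudo-likelihood plug-in estimators. Then*
$$V\preceq V^*\preceq V/e(\rho).$$
*This applies to $\widehat{\mathbf b}$ and $\widehat P$. The constant cannot be improved for $\widehat P$, even when $d=r=1$.*

Consider a normal confidence interval with critical value $z$, built from a consistent estimate of a scalar $V>0$ and centered at the pseudo-likelihood estimate. By Corollary 4, the infimum of its limiting coverage is $2\Phi(z\sqrt{e(\rho)})-1$. Table 1 gives some values.

*Table 1: Worst cases under (3).*

| $\rho$ | 0 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|
| Efficiency | 0.889 | 0.710 | 0.490 | 0.249 | 0.100 |
| Coverage of a nominal 95% interval | 0.94 | 0.90 | 0.83 | 0.67 | 0.46 |

### 4.2 Tests for dimension

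To test $d=j$, let $\widehat U_0$ and $\widehat R_0$ contain the left and right singular vectors of $\widehat{\mathbf b}$ beyond the first $j$. Set
$$\widehat\xi=\sqrt n\operatorname{vec}(\widehat U_0^T\widehat{\mathbf b}\widehat R_0),\qquad \widehat Q=(\widehat R_0\otimes\widehat U_0)^T\,\widehat V\,(\widehat R_0\otimes\widehat U_0),$$
where $\widehat V$ consistently estimates the likelihood covariance of $\operatorname{vec}\widehat{\mathbf b}$.

Following Bura and Yang (2011), Bura et al. (2021) use $\Lambda_1=\|\widehat\xi\|^2$ and the Wald statistic $\Lambda_2=\widehat\xi^{\,T}\widehat Q^{-1}\widehat\xi$. Their critical values treat $\widehat\xi$ as $N(0,\widehat Q)$. In the next two statements, $\widehat{\mathbf b}$ is computed by pseudo-likelihood and $\alpha\in(0,1)$ is the nominal level.

**Corollary 5.** *Assume (1)–(3), with $d=j$ smaller than both dimensions of $\mathbf b$. Both tests have limiting rejection probability at least $\alpha$. If their critical values are divided by $e(\rho)$, it is at most $\alpha$.*

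A small loss in many directions can ruin the uncorrected test, even for a saturated basis.

**Proposition 6.** *Fix $0<\rho<1$, $p$, $f_Y$ and the law of $Y$. There are models satisfying (4), with $d=0$ and $q\to\infty$, along which the limiting rejection probability of the Wald test of $d=0$ tends to one.*

## 5 Discussion

Under (3), replacing pseudo-likelihood by likelihood can reduce an asymptotic variance of the estimated reduction by a factor of at most $(3+\rho)^2/\{8(1-\rho^2)\}$, and this factor is sharp. The comparison applies the same singular value truncation to both estimators. Gains from maximizing the likelihood under a rank constraint are a separate matter.

Inference can also be repaired by the usual sandwich estimate of $G^{-1}WG^{-1}$, which needs no normalizing constant. This does not recover the lost efficiency.

For $\rho>0$, our extremal examples use many binary predictors and an unbalanced response. We have not determined the worst case for fixed $q$ and $\rho>0$. For saturated bases, Proposition 3 gives the order of the loss but not its exact value.

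## Appendix A. Proof of Theorem 1

### Auxiliary lemmas

Fix a strictly positive $\nu$. For $i\ne j$, let $\Pi_{ij}$ be the orthogonal projection in $L^2(\nu)$ onto the functions $u\,\sigma_i\sigma_j/\nu(\sigma)$, where $u$ depends on neither $\sigma_i$ nor $\sigma_j$.

**Lemma 7.** *We have $D_i\Pi_{ij}=\Pi_{ij}D_i=\Pi_{ij}$ and $\|D_iD_j-\Pi_{ij}\|\le c_{ij}$.*

*Proof.* Condition on the other coordinates. The resulting four-dimensional space is the orthogonal sum of the constants, the plane spanned by the centered variables $\tilde\sigma_i,\tilde\sigma_j$, and the line spanned by $\sigma_i\sigma_j/\nu$.

Both $D_i$ and $D_j$ vanish on the constants and are the identity on the line. In the plane, they project onto the directions orthogonal to $\tilde\sigma_j$ and $\tilde\sigma_i$, respectively. This proves the first assertion. It also shows that $D_iD_j-\Pi_{ij}$ has norm equal to the absolute conditional correlation of $\sigma_i$ and $\sigma_j$.

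Let $p_{\pm\pm}$ be the conditional probabilities, and put $x=\sqrt{p_{++}p_{--}}$ and $x'=\sqrt{p_{+-}p_{-+}}$. By Cauchy–Schwarz, the product of the row totals is at least $(x+x')^2$, and so is the product of the column totals. The absolute correlation is therefore at most
$$\frac{|x^2-x'^2|}{(x+x')^2}=\tanh\Big|\tfrac12\log\frac{x}{x'}\Big|\le\tanh c_{ij}\le c_{ij}.\qquad\square$$

Write $\nu_\pm$ for the values of $\nu$ at $\sigma_i=\pm1$. Define a measure on the remaining $q-1$ coordinates by
$$\nu^i=\frac{4}{1/\nu_++1/\nu_-}.$$
Let $D^i_j$ and $L^i$ be its operators. They do not depend on its normalization.

**Lemma 8.** *The map $U_iu=\varepsilon_iu$ is an isometry from $L^2(\nu^i)$ onto the range of $D_i$, and $\Pi_{ij}U_i=U_iD^i_j$. Moreover, if $\rho(\nu)\le\rho\le1$, then $\rho(\nu^i)\le\rho$.*

*Proof.* Direct calculation gives $\varepsilon_i=\sigma_i\nu^i/(2\nu)$ and $\sum_{\sigma_i}\nu\varepsilon_i^2=\nu^i$. The second identity gives the isometry. The range of $D_j^i$ consists of the functions $u\,\sigma_j/\nu^i$ with $u$ free of $\sigma_j$. By the first identity, $U_i$ maps this range onto that of $\Pi_{ij}$. Hence it intertwines the two projections.

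For the last assertion, let $\ell=\log\nu$. Up to a constant, $-\log\nu^i=\log\sum_{\sigma_i}e^{-\ell}$. Take distinct $j,l\ne i$, and extend $\ell$ multilinearly to $(\sigma_j,\sigma_l)\in[-1,1]^2$. The mixed derivative of $\log\sum_{\sigma_i}e^{-\ell}$ is
$$-\widetilde E(\partial_j\partial_l\ell)+\widetilde{\operatorname{Cov}}(\partial_j\ell,\partial_l\ell),$$
where $\sigma_i$ has probabilities proportional to $e^{-\ell}$. The covariance equals $(\partial_i\partial_j\ell)(\partial_i\partial_l\ell)\widetilde{\operatorname{Var}}(\sigma_i)$. Averaging the mixed derivative over the square gives the discrete mixed difference, so
$$c_{jl}(\nu^i)\le c_{jl}+c_{ij}c_{il}.$$

The case $\rho=0$ is immediate. Otherwise, let $C'$ be the matrix $(c_{jl})$ with row and column $i$ removed, and let $v=(c_{ij})_{j\ne i}$. Taking a Schur complement in $\rho I-(c_{jl})\succeq0$ gives $C'+vv^T/\rho\preceq\rho I$. Since $\rho\le1$, also $C'+vv^T\preceq\rho I$. For symmetric matrices with nonnegative entries, the norm is the largest eigenvalue and is monotone in the entries. Thus $\rho(\nu^i)\le\rho$. $\square$

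**Lemma 9.** *Suppose $\rho(\nu)\le\rho<1$. Every nonzero eigenvalue of $L$ is at least $\lambda_-$. Every centered polynomial $g$ of degree at most $k$ satisfies*
$$\|Lg\|^2+\lambda_-\lambda_+\|g\|^2\le(\lambda_-+\lambda_+)\langle g,Lg\rangle. \tag{6}$$

*Proof.* **Step 1: a commutation identity.** Write $Dg=(D_1g,\dots,D_qg)\in L^2(\nu)^q$, so that $L=D^*D$. Define $M$ on $L^2(\nu)^q$ by
$$(Mw)_i=w_i+\sum_{j\ne i}(D_iD_j-\Pi_{ij})w_j.$$
This operator is self-adjoint. By Lemma 7,
$$|\langle w,(M-I)w\rangle|\le\sum_{i,j}c_{ij}\|w_i\|\|w_j\|\le\rho\|w\|^2,$$
so $\|M-I\|\le\rho$.

For any $g$, put $w=Dg$ and $z_i=\sum_{j\ne i}\Pi_{ij}g$. Lemmas 7 and 8 give
$$DLg=Mw+z,\qquad w_i=U_i\partial_ig,\qquad z_i=U_iL^i\partial_ig. \tag{7}$$
Taking the inner product with $w$ yields
$$\|Lg\|^2=\langle w,Mw\rangle+\langle w,z\rangle\ \ge\ \lambda_-\langle g,Lg\rangle+\sum_{i\ne j}\|\Pi_{ij}g\|^2. \tag{8}$$
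Applied to an eigenfunction, this proves the first assertion.

**Step 2: induction on the degree.** We claim that, for every $k\ge0$, every $\nu$ with $\rho(\nu)\le\rho$ and every $g$ of degree at most $k$,
$$\|Lg\|^2\le k(1+\rho)\langle g,Lg\rangle. \tag{9}$$
This is trivial for $k=0$. For $k\ge1$, let $\kappa=(k-1)(1+\rho)$.

Each $\partial_ig$ has degree at most $k-1$, and $\rho(\nu^i)\le\rho$ by Lemma 8. The induction hypothesis for $\nu^i$, together with (7), gives $\|z\|^2\le\kappa\langle w,z\rangle$. Equivalently,
$$\|z-\tfrac\kappa2w\|\le\tfrac\kappa2\|w\|. \tag{10}$$
In particular, $\langle w,z\rangle\le\kappa\|w\|^2$. The equality in (8) now gives $\|Lg\|^2\le(1+\rho+\kappa)\|w\|^2$, which is (9). Thus (10) holds for every $k\ge1$.

**Step 3: the two-sided bound.** We have $1+\kappa/2=(\lambda_++\lambda_-)/2$ and $\rho+\kappa/2=(\lambda_+-\lambda_-)/2$. By (7), (10) and the triangle inequality,
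$$\Big\|D\Big(L-\frac{\lambda_++\lambda_-}2\Big)g\Big\|\le\frac{\lambda_+-\lambda_-}2\,\|Dg\|.$$
Decompose the centered function $g$ into eigenfunctions $g_\lambda$ of $L$. All eigenvalues that occur satisfy $\lambda\ge\lambda_-$. Squaring the last display gives
$$\sum_\lambda\lambda(\lambda_+-\lambda)(\lambda-\lambda_-)\|g_\lambda\|^2\ge0.$$
Add the nonnegative quantity $\sum_\lambda(\lambda_+-\lambda)^2(\lambda-\lambda_-)\|g_\lambda\|^2$ and divide by $\lambda_+$. We obtain
$$\sum_\lambda(\lambda_+-\lambda)(\lambda-\lambda_-)\|g_\lambda\|^2\ge0,$$
which is (6). $\square$

### Proof of Theorem 1

Given $Y$, each $x^T\Psi$ is a centered polynomial of degree at most $k$. Apply (6) and average over $Y$ to obtain
$$W+\lambda_-\lambda_+F\preceq(\lambda_-+\lambda_+)G.$$
With the symmetric matrix $K=F^{1/2}G^{-1}F^{1/2}$, it follows that
$$F^{1/2}V_{\rm PL}F^{1/2}\preceq(\lambda_-+\lambda_+)K-\lambda_-\lambda_+K^2\preceq\frac{(\lambda_-+\lambda_+)^2}{4\lambda_-\lambda_+}\,I.$$
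The last step maximizes a scalar quadratic at each eigenvalue of $K$. This is the upper bound.

The joint covariance of $(\Psi,L\Psi)$ is positive semidefinite, so $W\succeq GF^{-1}G$. This is the lower bound. $\square$

## Appendix B. Proofs of Theorem 2 and Proposition 3

We identify a parameter direction $x$ with its score $x^T\Psi\in\mathcal S$. Suppose that $\mathcal S=\mathcal S_1\oplus\mathcal S_2$, with $\mathcal S_1+L\mathcal S_1$ orthogonal to $\mathcal S_2+L\mathcal S_2$. Then $F$, $G$ and $W$ are block diagonal. The efficiency for a functional vanishing on $\mathcal S_2$ can therefore be computed within $\mathcal S_1$.

A finite symmetry group of the model that commutes with $L$ gives such a splitting. The two parts are the invariant scores and the scores whose group average is zero.

### Proof of Theorem 2(a) and (b)

By Theorem 1, it suffices to construct examples. We treat any fixed block size $m$. The sandwich formula then holds with $L$ replaced by
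$$L_m=\frac qm\binom qm^{-1}\sum_{|B|=m}(I-E_B),$$
where $E_B$ conditions on the coordinates outside $B$. The scalar factor does not affect the estimator, and $L_1=L$.

**The models.** Let $S=q^{-1/2}\sum_i\sigma_i$. For $y\in[-1,1]$ and large $\mu>0$, set
$$\nu_y\propto\exp\{y\rho S^2/2+h_yS\},\qquad h_y=(1+y)(1-\rho)\mu/2. \tag{11}$$
This is (2) with $f_y=y$. Since $c_{ij}=|y|\rho/q$, condition (3) holds.

The models are permutation invariant. The invariant scores are spanned by the conditionally centered versions of $\phi(S)$ and $Y\phi(S)$, for polynomials $\phi$ of degree at most $k$. Use as a basis the orthonormal Hermite polynomials $\phi_1,\dots,\phi_k$ of $N(0,1/(1+\rho))$. Our functional is the coefficient of $Y\phi_k(S)$ after symmetrization.

For now, let $Y$ take the values $-1,1,0$ with probabilities $\eta$, $\eta\omega$, $1-\eta-\eta\omega$, where
$$\omega=\lambda_+/\phi_k'(\mu)^2.$$
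We let $\eta\to0$, then $q\to\infty$, and then $\mu\to\infty$.

**The limit $\eta\to0$.** Let $F_y,G_y,W_y$ be the three matrices for $\phi_1(S),\dots,\phi_k(S)$ under $\nu_y$. Multiply the slope scores by $\eta^{-1/2}$. The blocks coupling intercepts and slopes are then $O(\eta^{1/2})$. The intercept blocks tend to $F_0,G_0,W_0$, and the slope blocks are
$$F_{-1}+\omega F_1,\qquad G_{-1}+\omega G_1,\qquad W_{-1}+\omega W_1. \tag{12}$$
The limiting efficiency of any invariant slope functional is therefore computed from (12).

**The limit $q\to\infty$.** Under the uniform law, $S$ is asymptotically standard normal, and $Ee^{tS^2/2}\le(1-t)^{-1/2}$ for $0\le t<1$. By uniform integrability, $S$ converges with all moments to $N(0,1/(1+\rho))$ under $\nu_{-1}$, and to $N(\mu,1/\lambda_-)$ under $\nu_1$.

In the following expansions, $O(\cdot)$ may hide a fixed polynomial in $|S|$. Let $\sigma'_B$ be a conditional resample of block $B$. Its density relative to the uniform law is
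$$1+q^{-1/2}(y\rho S+h_y)\sum_{i\in B}\sigma_i'+O(q^{-1}).$$
Write $\Sigma_B=\sum_{i\in B}\sigma_i$. Taylor's formula gives
$$(I-E_B)\phi(S)=\Big\{\frac{\Sigma_B}{\sqrt q}-\frac mq(y\rho S+h_y)\Big\}\phi'(S)-\frac{m+\Sigma_B^2}{2q}\phi''(S)+O(q^{-3/2}).$$
The averages of $\Sigma_B$ and $\Sigma_B^2$ over blocks are $mS/\sqrt q$ and $m+O(q^{-1})$. Hence
$$L_m\phi(S)=\{(1-y\rho)S-h_y\}\phi'(S)-\phi''(S)+O(q^{-1/2}). \tag{13}$$
The matrices in (12) thus converge to those of the Ornstein–Uhlenbeck operators in (13).

For $y=-1$, the function $\phi_j$ is an eigenfunction with eigenvalue $j(1+\rho)$. In the limit,
$$F_{-1}=I,\qquad G_{-1}=\operatorname{diag}\{j(1+\rho)\},\qquad W_{-1}=G_{-1}^2.$$

**The limit $\mu\to\infty$.** For $y=1$, write $S=\mu+\zeta$. Neither the limiting law of $\zeta$ nor the operator, expressed in $\zeta$, depends on $\mu$. The function $\zeta$ has variance $1/\lambda_-$ and eigenvalue $\lambda_-$.

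The polynomial $\sqrt\omega\{\phi_j(\mu+\zeta)-\phi_j(\mu)\}$ converges coefficientwise to zero for $j<k$, and to $\sqrt{\lambda_+}\,\zeta$ for $j=k$. The matrices (12) therefore tend to positive diagonal matrices. Their last diagonal entries are
$$1+\lambda_+/\lambda_-,\qquad 2\lambda_+,\qquad \lambda_+^2+\lambda_+\lambda_-.$$
The efficiency of our functional tends to
$$\frac{(2\lambda_+)^2}{(1+\lambda_+/\lambda_-)(\lambda_+^2+\lambda_+\lambda_-)}=e_k(\rho).$$

Finally, for fixed $q$ and $\mu$, the entries of $F,G,W$ are integrals of continuous functions of $y\in[-1,1]$. The three-point law can thus be replaced by a weakly close law with a density, with an arbitrarily small change in efficiency. $\square$

### Proof of Theorem 2(c)

Put $t=\tanh(hY)$, $v=1-t^2$ and $c_h=E(Ytv)/E(v)$. Here $\varepsilon_i=\sigma_i-t$. The model is invariant under permutations and under $(Y,\sigma)\mapsto(-Y,-\sigma)$.

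The permutation-invariant scores that change sign under the latter map are spanned by $g_0=\sum_i\varepsilon_i$ and $g=g_1+g_2$, where
$$g_1=(q-1)(Yt-c_h)\sum_i\varepsilon_i,\qquad g_2=Y\sum_{i<j}\varepsilon_i\varepsilon_j.$$
The functions $g_0,g_1,g_2$ are orthogonal eigenfunctions of $L$, with eigenvalues $1,1,2$. All three matrices are therefore diagonal in the basis $(g_0,g)$.

The coefficient of $g$ is the average interaction slope. Its efficiency is
$$\frac{(R+2)^2}{(R+1)(R+4)},\qquad R=\frac{\|g_1\|^2}{\|g_2\|^2}=\frac{2(q-1)E\{(Yt-c_h)^2v\}}{E(Y^2v^2)}.$$
The ratio $R$ is continuous in $h$ and tends to zero as $h\to0$. For $h\to\infty$, substitute $x=hY$ and use the following integrals over $\mathbb R$:
$$\int\operatorname{sech}^2x=2,\quad\int x\tanh x\operatorname{sech}^2x=1,\quad\int x^2\operatorname{sech}^2x=\frac{\pi^2}6,\quad\int x^2\operatorname{sech}^4x=\frac{\pi^2-6}9.$$
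They give $R\to(q-1)(\pi^2+3)/(\pi^2-6)>2$.

Some $h$ therefore has $R=2$, and the efficiency there is $8/9$. By Theorem 1, no functional has smaller efficiency. $\square$

### Proof of Proposition 3

With a saturated basis, each class has its own free parameter. It suffices to consider one law $\nu\propto\exp(\sigma^TJ\sigma/2+h^T\sigma)$, where $J$ is symmetric with zero diagonal and absolute row sums at most $\rho$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

**The bound.** We may assume $\rho\le1/2$, by taking $C\ge16$. Put $v_j=\operatorname{sech}^2h_j\le1$ and $t_j=\tanh\{h_j+(J\sigma)_j\}$. Since $1-t_j^2\asymp v_j$, the eigenvalue bound in Lemma 9 gives, for every $\varphi$,
$$\operatorname{Var}\varphi\lesssim\langle\varphi,L\varphi\rangle\asymp\sum_iv_iE(\partial_i\varphi)^2. \tag{14}$$
Let $r_j$ be the centered version of $t_j-v_j(J\sigma)_j$. By the mean value theorem, $|\partial_ir_j|\lesssim\rho v_j|J_{ij}|$.

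Let $g$ be quadratic, with $u_j=\partial_jg$ and constant second differences $g_{ij}=\partial_i\partial_jg$. Then $Lg=\sum_ju_j(\sigma_j-t_j)$ equals a quadratic polynomial minus $Z=\sum_ju_jr_j$. The product rule gives
$$\partial_iZ=\sum_jg_{ij}r_j+\sum_j(u_j-2\sigma_ig_{ij})\,\partial_ir_j.$$
The matrix $(|J_{ij}|)$ has norm at most $\rho$. Applying (14) to the first sum, which is centered, gives
$$E\Big(\sum_jg_{ij}r_j\Big)^2\lesssim\sum_l\Big(\sum_j\rho v_j|J_{lj}||g_{ij}|\Big)^2\le\rho^4\sum_jv_jg_{ij}^2.$$
For the second sum, the same norm bound and Cauchy–Schwarz give
$$\sum_iv_i\Big\{\sum_j\rho v_j|J_{ij}|(|u_j|+2|g_{ij}|)\Big\}^2\lesssim\rho^4\sum_jv_ju_j^2+\rho^4\sum_{i,j}v_iv_jg_{ij}^2.$$
Applying (14) to $Z$, we conclude that
$$\operatorname{Var}Z\lesssim\rho^4\Big(\langle g,Lg\rangle+\sum_{i,j}v_iv_jg_{ij}^2\Big).$$

In the notation of Lemma 7,
$$\|\Pi_{ij}g\|^2=16g_{ij}^2\,E\Big\{\Big(\sum p_{\pm\pm}^{-1}\Big)^{-1}\Big\}\asymp v_iv_jg_{ij}^2.$$
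The last step holds because each $p_{\pm\pm}$ is within a constant factor of its value at $J=0$. By (8), $\operatorname{Var}Z\lesssim\rho^4\|Lg\|^2$. Formula (5) now gives $\operatorname{eff}\ge1-C\rho^4$.

**The example.** For $0<\rho<1$, consider the three-variable law
$$\nu_*\propto\exp\{\sigma_2+\tfrac\rho2\sigma_2(\sigma_1+\sigma_3)\}, \tag{15}$$
which satisfies (4). Take two independent copies $\sigma,\sigma'$, and let $g=\tilde\sigma_2\tilde\sigma_2'$, where tildes denote centering. Then $Lg=\varepsilon_2\tilde\sigma_2'+\tilde\sigma_2\varepsilon_2'$.

The coefficient of the cubic monomial $\sigma_1\sigma_3\sigma_2'$ in $Lg$ is
$$\tfrac14\{2\tanh1-\tanh(1+\rho)-\tanh(1-\rho)\}\gtrsim\rho^2.$$
All 64 probabilities are bounded below by an absolute constant. The distance from $Lg$ to the quadratic polynomials is therefore $\gtrsim\rho^2$. Since $\|Lg\|\le8$, formula (5) gives $\operatorname{eff}\le1-c\rho^4$. $\square$

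## Appendix C. Proofs for Section 4

### Proof of Corollary 4

The score of (1) has mean zero given $(H,Y)$, so it is uncorrelated with $\Psi$ and $L\Psi$. The two joint asymptotic covariances are therefore block diagonal, with the same block for (1). Theorem 1 and the delta method give the inequalities. They apply to $\widehat P$ because the leading rank-$d$ singular projection is smooth near a matrix of rank $d$.

For sharpness, use (11) with $k=2$, and let $X$ be standard normal and independent of $(H,Y)$. Then $A=0$ and $\beta=0$, so the binary rows of $\widehat{\mathbf b}$ equal $\widehat\tau$ to first order.

The permutation-invariant coefficient vectors form a plane containing $\tau$. Choose $u\ne0$ in this plane orthogonal to $\tau$, and pad it with zeros in the continuous coordinates. Then $u^T\widehat P\mathbf b=u^T\widehat\tau+O_P(n^{-1})$.

Let $(x_1,x_2)$ be the coordinates of a symmetrized slope in the basis $(\phi_1,\phi_2)$. By (11), the ratio $x_2/x_1$ at the true slope is $O(1/\mu)$ and does not depend on $q$. The functional defined by $u$ vanishes at the true slope, so it is proportional to $x_2-O(1/\mu)x_1$. The limiting matrices in the proof of Theorem 2 are positive definite. The efficiency of this functional therefore also tends to $e(\rho)$. $\square$

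### Proof of Corollary 5

Neither statistic changes if $\widehat U_0$ and $\widehat R_0$ are replaced by other orthonormal bases of their spans. Choose bases converging in probability to fixed bases $U_0,R_0$ of the left and right null spaces of $\mathbf b$.

The singular subspaces have error $O_P(n^{-1/2})$, so $\widehat U_0^T\mathbf b\widehat R_0=O_P(n^{-1})$. Hence
$$\widehat\xi=\sqrt n\operatorname{vec}\{U_0^T(\widehat{\mathbf b}-\mathbf b)R_0\}+o_P(1)\ \xrightarrow{\ \mathcal D\ }\ N(0,Q^*).$$
The limit $Q$ of $\widehat Q$ is nonsingular, since $(A,\tau)\mapsto\mathbf b$ is an invertible linear map for fixed $\Delta$ and $\beta$. Corollary 4 gives $Q\preceq Q^*\preceq Q/e(\rho)$.

Each statistic thus converges to a weighted sum of independent $\chi_1^2$ variables. By monotonicity of eigenvalues, each ordered weight lies between its nominal value and that value divided by $e(\rho)$. Both assertions follow. $\square$

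### Proof of Proposition 6

Let $H$ consist of $N$ independent copies of (15), so that $q=3N$. Let $X$ be standard normal, and let $X$, $H$ and $Y$ be independent. Then $d=0$.

For either estimator, the asymptotic covariance of $\widehat\tau$ is the Kronecker product of $\operatorname{Cov}(f_Y)^{-1}$ with the corresponding covariance for the single law $\nu_*^{\otimes N}$. The Wald statistic converges to $\sum_{i=1}^s\omega_i\chi^2_{1,i}$, where $s=r\{p+q(q+1)/2\}$ and $1\le\omega_i\le1/e(\rho)$.

The centered quadratics split into functions of one copy and, for each pair of copies, the span of products of their centered linear functions. These spaces lie in distinct Hoeffding components, which are orthogonal and preserved by $L$. The matrices $F,G,W$ are therefore block diagonal.

By the example in Proposition 3, each pair of copies contributes a variance ratio of at least $1+c\rho^4$. So at least $r\binom N2$ of the weights $\omega_i$ are that large, and $r\binom N2/s\to1/9$.

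Divided by $s$, the limiting statistic has mean at least $1+c\rho^4/9-o(1)$ and variance $O(1/s)$. Its nominal critical value, divided by $s$, tends to one. Chebyshev's inequality completes the proof. $\square$
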